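# A Follow-the-Leader Perspective on Finite-Memory Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-regularized Policy Mirror Descent (EPMD) builds its policy from all past Q-functions. The StaQ algorithm stores only the last $M$, and is known to converge linearly to the optimal Q-function when $M$ is large enough. Existing analyses start by bounding how much each policy can lose to its predecessor. In this paper, we give a shorter proof that does without this step. The policy is a best response to its memory, so a one-line induction from online learning shows that it is at least as good as the *average* of that memory, up to the discounted errors of the deleted Q-functions. This recovers the convergence theorem of StaQ with its stated memory size, rate and constant. It also weakens the memory requirement to $\beta^M<(1-\gamma)^2/(1-\gamma+\gamma^2)$, for decay factor $\beta$ and discount factor $\gamma$.

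## 1 Introduction

Many Reinforcement Learning (RL) algorithms are stabilized by an entropy bonus and a Kullback-Leibler ($D_{\mathrm{KL}}$) penalty between successive policies. The resulting policy is a softmax of a discounted sum of all earlier Q-functions, which is impractical when each of them is a neural network. The paper *A Continual Learning Perspective to Entropy Regularized Deep Reinforcement Learning*, cited below as [CL], truncates and renormalizes this sum. Its algorithm, StaQ, uses the policy

$$\pi_k\propto\exp\left(\frac1\tau\sum_{i=1}^{M}w_iQ^{k-i}\right),\qquad w_i:=\frac{(1-\beta)\beta^{i-1}}{1-\beta^M}.\tag{1}$$

The main result of [CL], its Thm. 4.4, states that a finite $M$ suffices for linear convergence with no residual error.

The difficulty is that deletion breaks the usual proof of $Q^{k+1}\ge Q^k$. To repair it, [CL] introduces an auxiliary policy, bounds its $D_{\mathrm{KL}}$ to the current one, and derives an approximate improvement theorem. The improvement errors involve $\|Q^k-Q^{k-M}\|_\infty$. They are then accumulated through a second recursion and fed back into the convergence bound.

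We compare $Q^k$ directly with the stored average, which removes all of these steps. Overall, i) we prove Thm. 4.4 of [CL] in full from one short lemma and the basic properties of Bellman operators (App. A.1–A.4). ii) The same proof gives a weaker memory condition. For $\gamma=0.99$ and $\beta=0.95$, it requires $M\ge180$ instead of $M\ge265$. iii) As a separate complement, we treat inexact policy evaluation. There we obtain the bound in the appendix of [CL] with its error term multiplied by $1+\gamma^2$, and we show that this correction is necessary (App. B).

## 2 Related work

**Convergence of EPMD.** With unlimited memory, linear convergence in sup norm is due to Cen et al. (2022) and Zhan et al. (2023). We borrow from them, as does [CL], the splitting of $Q^\star-Q^k$ around the logits in Eq. 9. Nanda & Chen (2026) analyze natural policy gradient as a regularized greedy step on averaged Q-functions, using only Bellman operators. We share this viewpoint. All three works rely on improvement between consecutive policies.

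**Finite memory.** Besides [CL], the closest work is the later study of StaQ by Davey et al. (2025), which also builds on approximate policy improvement. Its memory condition simplifies to $\beta^M<\big(\frac{1-\gamma}{1+\gamma}\big)^3$, or $M\ge310$ in the example above. That work bounds the error of the logits, with a different rate, and quantifies the averaging of evaluation errors. We do not revisit those results.

**Online learning and Bellman residuals.** Running an online learner in each state goes back to Even-Dar et al. (2009) and underlies Politex (Abbasi-Yadkori et al., 2019). These works use upper bounds on regret. We use a lower bound: following the regularized leader has non-negative regret (Gofer & Mansour, 2016; Guzmán et al., 2021). Our Eq. 8 is the standard induction for this fact, adapted to a discounted sliding window. Turning a one-sided Bellman residual into a bound on a policy's value is also classical, and was recently used for mirror descent with a temporal-difference critic by Chen et al. (2026).

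## 3 Preliminaries

We consider a Markov Decision Problem $(S,A,R,P,\gamma)$ with finite $S$ and $A$ and $\gamma\in(0,1)$. Let $h(p)=p\cdot\log p$, and fix an entropy weight $\tau>0$, which we omit from subscripts. The Bellman operator of a policy $\pi$ acts on $f:S\times A\to\mathbb R$ by

$$(T^\pi f)(s,a)=R(s,a)+\gamma\,\mathbb E_{s'}\big[\pi(s')\cdot f(s')-\tau h(\pi(s'))\big].$$

Its fixed point is the regularized Q-function $Q^\pi$. The pointwise maximum $Q^\star=\max_\pi Q^\pi$ is attained by $\pi^\star\propto\exp(Q^\star/\tau)$ (Geist et al., 2019). Inequalities between functions are pointwise, and scalars are identified with constant functions.

### 3.1 Weight corrected finite-memory EPMD

Fix $\beta\in(0,1)$ and an integer $M\ge1$. Set $Q^j:=0$ for $j<0$, and for $k\ge0$ let

$$u_k:=\sum_{i=1}^Mw_iQ^{k-i},\qquad \pi_k\propto\exp(u_k/\tau),\qquad Q^k:=Q^{\pi_k}.$$

This is the algorithm of Eq. 12–13 in [CL], whose logits are $\xi_k=u_k/\tau$. In particular, $\pi_0$ is uniform. We define $w_i$ by Eq. 1 for every $i\ge1$ and let $c:=\beta^M/(1-\beta^M)$, so that

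$$\sum_{i=1}^Mw_i=1,\qquad w_1=(1-\beta)(1+c),\qquad w_{M+1}=(1-\beta)c.$$

Since $w_{i+1}=\beta w_i$, every sequence $(f_j)$ satisfies the sliding identity

$$\sum_{i=1}^Mw_if_{k+1-i}=\beta\sum_{i=1}^Mw_if_{k-i}+w_1f_k-w_{M+1}f_{k-M}.\tag{2}$$

## 4 Convergence of finite-memory policy mirror descent

Let $e_j:=\|Q^\star-Q^j\|_\infty$ for $j\ge0$, and $e_j:=0$ for $j<0$. We split past errors into those still in memory and those of the deleted tail:

$$m_k:=\sum_{i=1}^{M}w_ie_{k-i},\qquad t_k:=\sum_{i>M}w_ie_{k-i}.$$

The tail satisfies

$$t_k=0\ \text{ for }k\le M,\qquad t_{k+1}=\beta t_k+w_{M+1}e_{k-M}.\tag{3}$$

All statements of this section are proved in App. A.

### 4.1 Improvement over the memory

**Lemma 4.1** (Improvement on average). *For all $k\ge0$,*

$$\sum_{i=1}^{\min\{k,M\}}w_i\,(Q^{k-i}-Q^k)\le\frac{t_k}{1-\gamma}.$$

Until the first deletion, each Q-function therefore dominates the average of its predecessors. Afterwards, the shortfall is controlled by the errors of the deleted Q-functions, whose total weight is at most $c$.

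### 4.2 Memory size and convergence rate

**Theorem 4.2** (Convergence of finite-memory EPMD). *Let $B:=\|Q^\star\|_\infty+\|Q^0\|_\infty$. For all $M\ge1$ and $k\ge0$,*

$$e_k\le y_k:=\gamma\Big(\beta^kB+m_k+\frac{t_k}{1-\gamma}\Big).\tag{4}$$

*Let $b_1:=\beta+\gamma w_1$ and $b_2:=\frac{\gamma^2}{1-\gamma}w_{M+1}$. If $\rho>0$ satisfies $\rho\ge b_1+b_2\rho^{-M}$, then $e_k\le\gamma B\rho^k$ for all $k\ge0$. Such a $\rho<1$ exists whenever*

$$\beta^M<\frac{(1-\gamma)^2}{1-\gamma+\gamma^2}.\tag{5}$$

Eq. 4 explains why a finite memory is enough. Stored errors enter with total weight at most $\gamma$, and deleted errors with total weight at most $\gamma c/(1-\gamma)$. Eq. 5 says exactly that these two numbers sum to less than one.

The theorem of [CL] corresponds to one admissible choice of $\rho$. Its constants are

$$d_1:=\beta+\gamma\frac{1-\beta}{1-\beta^M}+\gamma c\Big(\frac{1+\gamma}{1-\gamma}-\beta\Big),\qquad d_2:=\frac{2\gamma^2c}{1-\gamma},\qquad d_3:=d_1^M+d_2\frac{1-d_1^M}{1-d_1}.$$

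It also refers to the sequence $x_{k+1}=d_1x_k+d_2x_{k-M}$, with $x_0=B$ and $x_k=\|Q^\star\|_\infty/\gamma$ for $k<0$.

**Corollary 4.2.1** (Thm. 4.4 of [CL]). *Suppose that*

$$M>\log\frac{(1-\gamma)^2(1-\beta)}{\gamma^2(3+\beta)+1-\beta}\,(\log\beta)^{-1}.\tag{6}$$

*Let $\rho:=d_1+d_2/d_3$ and $C:=\max\{\|Q^\star\|_\infty/\gamma,\,B\}$. Then $\rho<1$, $x_k\to0$, and for all $k\ge0$,*

$$\|Q^\star-Q^k\|_\infty\le\gamma B\rho^k\le C\rho^k.$$

*Moreover, $\rho\to\beta+\gamma(1-\beta)$ as $M\to\infty$.*

## 5 Discussion and future work

The convergence of StaQ only requires a policy to compete with the average of its memory, and the definition of the policy provides this almost directly. The entropy matters in two places: $\pi_k$ is greedy for $u_k$, and $\pi^\star$ is greedy for $Q^\star$. The argument thus carries over to other continuous, strictly convex regularizers, with the corresponding greedy policy in place of the softmax. We do not claim that Eq. 5 is necessary. For instance, $M=1$ is soft policy iteration and always converges. Our analysis leaves open the behavior for intermediate memory sizes.

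## A Proofs

### A.1 Properties of the Bellman operators

Let $P_\pi$ be the stochastic matrix on $S\times A$ with entries $P(s'|s,a)\pi(a'|s')$. We use two standard facts.

**(P1)** $T^\pi f=Q^\pi+\gamma P_\pi(f-Q^\pi)$. Indeed, $T^\pi$ is affine with linear part $\gamma P_\pi$ and fixes $Q^\pi$. In particular, it is monotone.

**(P2)** If $\pi'\propto\exp(f/\tau)$, then $T^\pi f\le T^{\pi'}f$ for every $\pi$. Indeed, the softmax maximizes $p\cdot f(s)-\tau h(p)$ over distributions $p$.

### A.2 Proof of Lemma 4.1

*Proof.* Let $\pi_j$ be uniform for $j<0$, and define the gain of a policy $\pi$ in round $j$ by

$$G_j(\pi):=T^\pi Q^j-T^{\pi_j}Q^j.$$

For all $j$ and $\pi$,

$$G_j(\pi_j)=0,\qquad G_j(\pi)\le e_j.\tag{7}$$

For $j<0$, the inequality is (P2) with $f=0$. For $j\ge0$, it follows from $T^{\pi_j}Q^j=Q^j$ and $T^\pi Q^j\le T^\pi Q^\star\le T^{\pi^\star}Q^\star=Q^\star$.

Let $L_k(\pi):=\sum_{i=1}^Mw_iG_{k-i}(\pi)$. As $T^\pi$ is affine, $L_k(\pi)$ equals $T^\pi u_k$ minus a term independent of $\pi$. By (P2), $\pi_k$ maximizes it pointwise. Hence, by Eq. 2 and Eq. 7,

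$$L_{k+1}(\pi_{k+1})\ \ge\ L_{k+1}(\pi_k)\ \ge\ \beta L_k(\pi_k)-w_{M+1}e_{k-M}.\tag{8}$$

Since $L_0(\pi_0)=0$, comparison with Eq. 3 gives $L_k(\pi_k)\ge-t_k$.

The terms of $L_k(\pi_k)$ with index $j<0$ are non-positive and can be dropped. For $j\ge0$, (P1) gives $G_j(\pi_k)=(I-\gamma P_{\pi_k})(Q^k-Q^j)$. Therefore

$$(I-\gamma P_{\pi_k})\sum_{i=1}^{\min\{k,M\}}w_i(Q^k-Q^{k-i})\ge-t_k.$$

We conclude by applying $(I-\gamma P_{\pi_k})^{-1}=\sum_{n\ge0}\gamma^nP_{\pi_k}^n$, which has non-negative entries and row sums $1/(1-\gamma)$. $\square$

### A.3 Proof of Theorem 4.2

*Proof.* By (P2), $T^{\pi^\star}u_k\le T^{\pi_k}u_k$. Expanding both sides with (P1) yields

$$0\le Q^\star-Q^k\le\gamma P_{\pi^\star}(Q^\star-u_k)+\gamma P_{\pi_k}(u_k-Q^k).\tag{9}$$

Let $\theta_k:=\sum_{k<i\le M}w_i$ be the weight of the empty memory slots. It equals $\frac{\beta^k-\beta^M}{1-\beta^M}\le\beta^k$ for $k<M$, and is zero afterwards. The definition of $m_k$ and Lemma 4.1 give respectively

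$$Q^\star-u_k\le m_k+\theta_k\|Q^\star\|_\infty,\qquad u_k-Q^k\le\frac{t_k}{1-\gamma}-\theta_kQ^k.\tag{10}$$

For $1\le k<M$ we have $t_k=0$, so by Lemma 4.1, $Q^k$ dominates a convex combination of $Q^0,\dots,Q^{k-1}$. By induction, $Q^k\ge Q^0$ in this range. Thus $-\theta_kQ^k\le\beta^k\|Q^0\|_\infty$ for all $k\ge0$, and inserting Eq. 10 into Eq. 9 proves Eq. 4.

Next, $y_0=\gamma B$, and Eq. 2–4 give

$$y_{k+1}=\beta y_k+\gamma w_1e_k+b_2e_{k-M}\le b_1y_k+b_2e_{k-M}.\tag{11}$$

If $y_j\le\gamma B\rho^j$ for $0\le j\le k$, then $y_{k+1}\le\gamma B\rho^k(b_1+b_2\rho^{-M})\le\gamma B\rho^{k+1}$. This proves the rate.

By continuity, an admissible $\rho<1$ exists when $b_1+b_2<1$. Since $b_1+b_2=\beta+(1-\beta)\big(\gamma+\frac{\gamma c}{1-\gamma}\big)$, this means $\gamma c<(1-\gamma)^2$, which is Eq. 5. $\square$

### A.4 Proof of Corollary 4.2.1

It only remains to check that the rate of [CL] is admissible.

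*Proof.* Expanding the definitions gives

$$(1-\gamma)(1-\beta^M)(1-d_1-d_2)=(1-\gamma)^2(1-\beta)-\beta^M\big(\gamma^2(3+\beta)+1-\beta\big),$$

so Eq. 6 says that $d_1+d_2<1$. Then $d_3$ is a strict convex combination of $1$ and $\frac{d_2}{1-d_1}<1$. Hence $d_3>\frac{d_2}{1-d_1}$, that is, $\rho<1$. It follows that

$$\rho^M-d_1^M=\frac{d_2}{d_3}\sum_{i=0}^{M-1}d_1^i\rho^{M-1-i}\ \ge\ \rho^M\,\frac{d_2}{d_3}\sum_{i=0}^{M-1}d_1^i=\rho^M-\frac{\rho^M}{d_3}d_1^M.$$

Thus $\rho^M\ge d_3$. As $d_1\ge b_1$ and $d_2\ge b_2$, we obtain

$$\rho\ge d_1+d_2\rho^{-M}\ge b_1+b_2\rho^{-M}.\tag{12}$$

Thm. 4.2 now gives $e_k\le\gamma B\rho^k\le C\rho^k$. The bound $x_k\le C\rho^k$ holds for $k\le0$ and extends to all $k$ by induction using Eq. 12, so $x_k\to0$.

Finally, let $d:=\beta+\gamma(1-\beta)>\beta$. As $M\to\infty$, we have $d_1\to d$ and $d_2=O(\beta^M)$, while $d_3\ge d_1^M\ge d^M$. Hence $d_2/d_3\to0$ and $\rho\to d$. $\square$

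## B Inexact policy evaluation

The results above do not depend on this appendix. Suppose that the algorithm stores estimates $q_j$ with $\|q_j-Q^j\|_\infty\le\epsilon$, where $Q^j=Q^{\pi_j}$ for $j\ge0$. Thus $u_k=\sum_{i=1}^Mw_iq_{k-i}$, with $q_j=0$ for $j<0$.

**Theorem B.1** (Convergence with evaluation errors). *Under Eq. 6 and with $\rho=d_1+d_2/d_3$, for all $k\ge0$,*

$$\|Q^\star-q_k\|_\infty\le C\rho^k+\frac{(1+\gamma^2)\,\epsilon}{(1-\gamma)(1-d_1-d_2)}.\tag{13}$$

*The factor $1+\gamma^2$ cannot be replaced by a smaller one depending only on $\gamma$.*

Thm. A.6 of [CL] states Eq. 13 with the factor $1$. The discrepancy arises in its Eq. 44, where the estimated Q-function is replaced by the exact one at no cost. This has no effect when $\epsilon=0$.

### B.1 Proof of the upper bound

*Proof.* We follow App. A.2 with $G_j(\pi):=T^\pi q_j-T^{\pi_j}q_j$. Each gain with $j\ge0$ differs from its exact counterpart by at most $2\gamma\epsilon$, whether it is stored or deleted. The other gains are unchanged. With $W_k:=\sum_{i=1}^kw_i$, Lemma 4.1 therefore holds with $t_k+2\gamma\epsilon W_k$ in place of $t_k$.

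For $k<M$, the induction of App. A.3 now gives $Q^k\ge Q^0-2\gamma k\epsilon/(1-\gamma)$. The estimates inside $u_k$ add at most a further $\epsilon W_k$ to each bound in Eq. 10. Hence Eq. 9 yields

$$\|Q^\star-q_k\|_\infty\le e_k+\epsilon\le z_k:=y_k+\frac{2\gamma\epsilon}{1-\gamma}\big(W_k+\gamma k\beta^k\big)+\epsilon.$$

Using the equality in Eq. 11, $W_{k+1}=\beta W_k+w_1$ and $e_k\le z_k-\epsilon$, we get

$$z_{k+1}\le b_1z_k+b_2e_{k-M}+\epsilon\left[\frac{(1-\beta)(1+\gamma^2)+2\gamma^2\beta^{k+1}}{1-\gamma}+\gamma c(1-\beta)\frac{1+\gamma}{1-\gamma}\right].$$

The first term in the bracket is at most $\frac{1+\gamma^2}{1-\gamma}$, and the second is at most $d_1-b_1$. Since $\epsilon\le z_k$,

$$z_{k+1}\le d_1z_k+d_2e_{k-M}+\frac{(1+\gamma^2)\epsilon}{1-\gamma}.$$

Starting from $z_0=\gamma B+\epsilon$, induction with Eq. 12 bounds $z_k$ by the right-hand side of Eq. 13. $\square$

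### B.2 Proof that the factor is necessary

We adapt the chain example for approximate policy iteration of Bertsekas & Tsitsiklis (1996); see also Scherrer & Lesner (2012).

*Proof.* Take states $0,\dots,n$, where state $0$ is absorbing with zero reward. Let $r_i:=(1-\gamma^i)/(1-\gamma)$. In state $i\ge1$, action *go* moves to $i-1$ with reward $0$, and action *stay* remains at $i$ with reward $-r_i$.

Consider first the limit $\tau=\beta=0$, in which $\pi_{k+1}$ is greedy for $q_k$. For a policy with state values $V$, the advantage of *go* over *stay* at $i\ge1$ is

$$\Delta(i)=r_i+\gamma\big(V(i-1)-V(i)\big).$$

For the uniform policy, $V$ is non-increasing in $i$, as one sees by using the same action sequence from both states. So $\Delta>0$. Let $\sigma_j$ be the policy that stays at $j$ and goes elsewhere. Its value is $-\gamma^{i-j}r_j/(1-\gamma)$ for $i\ge j$ and zero for $i<j$. Thus $\Delta(i)=r_{i-j}$ for $i>j$, and $\Delta(i)\ge r_i$ otherwise. In particular, $\Delta>0$ and $\Delta(j+1)=1$.

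Fix $\epsilon>1/2$. Make no error at iteration $0$, so that $\pi_1=\sigma_0$. At iteration $k=1,\dots,n$, add $\epsilon$ at $(k,\textit{stay})$ and subtract $\epsilon$ at $(k,\textit{go})$, so that $\pi_{k+1}=\sigma_k$. At iteration $n+1$, subtract $\epsilon$ everywhere. Since the optimal state values are zero,

$$(Q^\star-q_{n+1})(n,\textit{stay})=\frac{\gamma r_n}{1-\gamma}+\epsilon.$$

All greedy choices at states $i\ge1$ are strict, and the choice at state $0$ is irrelevant. For fixed $M$ and $n$, and the same errors, the regularized estimates $q_0,\dots,q_{n+1}$ therefore converge to those above as $\tau,\beta\to0$. Eq. 6 holds for small $\beta$. Both $\rho$ and $d_1+d_2$ tend to $\gamma$, and the limit of $C$ is bounded independently of $n$. Hence Eq. 13 with a factor $\kappa$ in place of $1+\gamma^2$ would imply

$$\frac{\gamma r_n}{1-\gamma}+\epsilon\le O(\gamma^n)+\frac{\kappa\,\epsilon}{(1-\gamma)^2}.$$

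Letting $n\to\infty$ and then $\epsilon\downarrow1/2$ gives $\kappa\ge2\gamma+(1-\gamma)^2=1+\gamma^2$. $\square$
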